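# Tight depth bounds for constant-error optimal transport via a switching lemma for vertex covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn iteration approximates optimal transport on $n$ points, to any fixed additive error, in $O(\log n)$ passes over a bounded cost matrix. We ask how much of this logarithm a parallel algorithm can avoid. We work with AND/OR circuits of unbounded fan-in and with concurrent-write PRAMs, where one approximate pass takes constant time. For general costs in $[0,1]$ and every fixed error $\varepsilon<1/2$, we prove that the optimal depth at polynomial size is $\Theta(\log n/\log\log n)$. Randomized circuits of near-linear size attain this depth. The lower bound follows from a stronger one: for fixed $k$, circuits of depth $k$ and quasi-polynomial size cannot approximate the size of a maximum bipartite matching within a factor $n^{1/(2k)-o(1)}$. The main tool is a new switching lemma, for random restrictions in which all edges set to one are covered by a small set of vertices.

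## 1. Introduction

Optimal transport (OT) became a routine tool in data analysis largely because Cuturi's entropic method [Cut13] runs well on parallel hardware. Each Sinkhorn update rescales all rows, or all columns, of a matrix at once, so the sequential part of the computation is measured by the number of updates. Altschuler, Weed and Rigollet [AWR17] proved that $O(\varepsilon^{-3}\log n)$ updates suffice to approximate OT within $\varepsilon$ when costs lie in $[0,1]$.

Later work improved the dependence on $\varepsilon$ several times, but the factor $\log n$ has remained. It enters the analysis through the entropy of a plan, and one may suspect that it is an artifact of the regularizer. Indeed, many robust statistics can be estimated to fixed accuracy in constant parallel time, among them means and total variation distances. OT is also robust: with uniform marginals, changing one percent of the rows of the cost matrix changes its value by at most $0.01$. We show that it nevertheless requires almost logarithmic time.

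**Related work.** Given $C\in[0,1]^{n\times n}$ and probability vectors $r,c$, the problem is to estimate

$$
\mathrm{OT}(C,r,c)=\min_{P\in\mathcal U_{r,c}}\langle P,C\rangle,\qquad 
\mathcal U_{r,c}=\{P\in\mathbb R_+^{n\times n}:P\mathbf 1=r,\ P^\top\mathbf 1=c\}.\tag{1}
$$

The Sinkhorn bound was improved to $O(\varepsilon^{-2}\log n)$ in [DGK18], and the potential argument for Sinkhorn iteration tolerates small relative errors in the row and column sums [vAG+21]. Other methods achieve $\tilde O(n^2/\varepsilon)$ work [BJKS18], together with $\tilde O(1/\varepsilon)$ depth [JST19], or reduce OT to a few maximal matchings [LRZ23]. Recent papers give sharp asymptotic rates for Sinkhorn iteration [Wan26] and dimension-free bounds under additional assumptions on the regularized cost [He26]. These results concern particular algorithms.

The relevant lower bounds are of two kinds. First, exact counting requires depth $\Omega(\log n/\log\log n)$ at polynomial size [Hås86, BH89], so exact OT does too. At accuracy $\varepsilon$, however, this reduction only encodes a count of about $1/\varepsilon$ bits. It gives nothing for fixed $\varepsilon$, and approximate counting does have constant depth [Ajt83, ABO84].

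Second, approximate matching is known to be hard when communication is restricted. Kuhn, Moscibroda and Wattenhofer [KMW16] proved this for processors that can talk only to their neighbors in the input graph. See [BO17] for a blackboard model, and [GKU19] for conditional bounds on a class of massively parallel algorithms. These arguments do not apply to circuits, whose gates may read the entire input. Rossman's bound for clique [Ros08] does apply to circuits, but it concerns the detection of a small planted subgraph. To our knowledge, it was not known whether constant-depth, polynomial-size circuits can approximate OT within a constant error, or maximum matching within a constant factor.

**Our contribution.** We determine the depth of (1) at every fixed accuracy $\varepsilon<1/2$. For circuits and PRAMs of polynomial size, it is

$$\Theta(\log n/\log\log n).$$

The lower bound is unconditional and allows randomization. It holds for $0/1$ costs and uniform marginals, and the range of $\varepsilon$ cannot be enlarged, since the answer $1/2$ always has error at most $1/2$. In these models, therefore, no choice of regularizer, acceleration or initialization saves more than a factor $O(\log\log n)$ over the logarithm of [AWR17].

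The underlying result concerns matchings: for large fixed $k$, the best approximation ratio available in depth $k$ and polynomial size is $n^{\Theta(1/k)}$. This is the form of the tradeoff in [KMW16], now without any restriction on communication. We deduce lower bounds for transport plans, for the earth mover's distance in general metrics, and for Sinkhorn projections and distances.

The new ingredient is the switching lemma of Section 3. The upper bounds combine known ideas from distributed computing and online optimization, and we include them to establish tightness.

**Notation.** We write $\Delta_n$ for the probability simplex, $\|P\|_1=\sum_{ij}|P_{ij}|$, and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log n$. The size of a maximum matching in a graph $G$ is $\nu(G)$. A vertex cover is a set of vertices meeting every edge, and its size is at least $\nu(G)$. For a function $f$ of Boolean variables, $\mathrm{DT}(f)$ is the least depth of a decision tree computing $f$.

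## 2. Optimal transport in depth $\log n/\log\log n$

This section fixes the models and states the results.

A *circuit* consists of AND and OR gates of unbounded fan-in, with negations free of charge. Its size is its number of wires. Real inputs are presented in binary.

A *machine* is the ideal priority CRCW PRAM of [BH89]. A machine of size $M$ has at most $M$ processors and $M$ shared cells. A cell can hold any object, such as a real number, and initially each input number occupies one cell. In one step, every processor reads a cell, changes its state in an arbitrary way, and may write to a cell. Write conflicts are won by the processor of smallest index. The depth of a machine is its number of steps. Machines simulate circuits with a constant-factor loss in size and depth.

A *parallel algorithm* of size $M$ and depth $k\ge1$ is a probability distribution over circuits, or over machines, obeying these bounds. No uniformity is assumed.

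**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. The implicit constants below depend only on $\varepsilon$.*

*(a) Let $M\ge n\ge3$. Suppose that a parallel algorithm of size $M$ estimates $\mathrm{OT}(C,\mathbf 1/n,\mathbf 1/n)$ within $\varepsilon$, with probability at least $2/3$, for every $C\in\{0,1\}^{n\times n}$. Then its depth is $\Omega(\log n/\log\log M)$.*

*(b) For all large $n$, there is a randomized circuit of size $\tilde O(n^2)$ and depth $O(\log n/\log\log n)$ that estimates $\mathrm{OT}(C,r,c)$ within $\varepsilon$, with probability at least $1-1/n$, for every $C\in[0,1]^{n\times n}$ and $r,c\in\Delta_n$.*

We prove Theorem 1 in Section 4. Part (a) rests on the following statement about bipartite graphs with $n$ vertices on each side. The graph may be encoded in any way such that each input bit or cell depends on at most one entry of its adjacency matrix.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $M\ge n\ge3$ and $K\ge2$. Suppose that a parallel algorithm of size $M$ and depth $k$ accepts every graph with $\nu(G)=n$ and rejects every graph with $\nu(G)\le n/K$, in each case with probability at least $3/5$. Then*

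$$\big(\kappa K^2\log^9M\big)^k\ge n.$$

For fixed $k$ and quasi-polynomial $M$, this forces $K\ge n^{1/(2k)-o(1)}$. Even the ratio $K=n^{1/(4k)}$ requires size $\exp(\Omega(n^{1/(18k)}))$. The degree-peeling procedure of Parnas and Ron [PR07] shows that the exponent of the ratio has the right order.

**Proposition 1.** *For $1\le k\le\log n$, randomized circuits of size $\tilde O(n^2)$ and depth $O(k)$ approximate $\nu(G)$ within a factor $O(kn^{1/k})$, with probability $1-o(1)$.*

The lower bound also reaches the other objects computed in [Cut13, AWR17]. Let $P^\eta$ be the minimizer of $\langle P,C\rangle+\eta^{-1}\sum_{ij}P_{ij}\log P_{ij}$ over $\mathcal U_{r,c}$.

**Corollary 1.** *Consider randomized machines of size $M\ge n\ge3$ that succeed with probability at least $2/3$ on every instance. Costs lie in $[0,1]$. Each of the following tasks requires depth $\Omega(\log n/\log\log M)$.*

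1. *Output a plan in $\mathcal U_{r,c}$ of cost at most $\mathrm{OT}+\varepsilon$, for a fixed $\varepsilon<1$.*
2. *Output a number in $[\mathrm{OT},\beta\,\mathrm{OT}]$, for a fixed $\beta<3$, when $C$ is the matrix of distances between two $n$-point subsets of an arbitrary metric space.*
3. *Given $A_{ij}=e^{-\eta C_{ij}}$ with $\eta=32\log n$, output a positive diagonal scaling of $A$ with total mass one whose marginals have total $\ell_1$ error at most $1/64$.*

*In addition:*

4. *For each $\eta>0$, estimating the Sinkhorn distance $\langle P^\eta,C\rangle$ within $1/4$ requires depth $\Omega(\min(\eta,\log n)/\log\log M)$.*
5. *Let $\gamma\in(0,1/2)$. Suppose that each processor can also obtain, in one step, the sum of any set of nonnegative cells up to an adversarial factor in $[1-\gamma,1+\gamma]$. Estimating $\mathrm{OT}$ within a fixed $\varepsilon<1/2$ still requires depth $\Omega(\log n/\log(\gamma^{-1}\log M))$.*

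Proposition 1 and Corollary 1 are proved in the Appendix.

**Remark 1.** Item 5 bounds the number of rounds of any method built from polynomially many entrywise operations and nonnegative sums per round, provided that it tolerates small relative errors in those sums. We prove nothing when *exact* sums of many terms take one step. Such a model contains threshold circuits, for which comparable lower bounds are a major open problem. Our hard instances also use general costs or general metrics, and we make no claim about Euclidean point clouds.

## 3. A switching lemma for vertex covers

A *term* is a conjunction of literals on distinct variables. A *list of width $w$* is a finite sequence of terms, each with at most $w$ literals. Its value on an input is the index of the first satisfied term, or $\infty$ if there is none. A *restriction* $\rho$ assigns $0$, $1$ or $*$ to each variable. Variables assigned $*$ are *free*, and $F|_\rho$ denotes the value of the list $F$ as a function of them. A restriction *falsifies* a term if it makes one of its literals false.

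### 3.1 The classical restriction method

The method of random restrictions [FSS84, Ajt83] simplifies a circuit one layer at a time, while keeping the computed function nontrivial. Its standard form uses Håstad's switching lemma; see [Bea94] for the formulation with decision trees.

**Proposition 2** ([Hås86])**.** *Let $f$ be a disjunction of terms of width at most $w$. Let $\rho$ leave each variable free with probability $q$, independently, and give the others independent uniform values. Then $\Pr[\mathrm{DT}(f|_\rho)\ge s]\le(O(qw))^s$.*

This restriction is useless for our problem. The edges that it sets to one already contain a perfect matching with high probability, so the answer no longer depends on the free edges. Biasing the restriction toward zero does not help. To simplify a wide OR, ones must be more frequent than free variables. If the free edges are numerous enough to contain a large matching, then so are the independently placed ones.

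### 3.2 Prior work

Restrictions adapted to the function at hand have been developed for the pigeonhole principle [PBI93, KPW95] and for depth hierarchies [RST15]. We need one whose ones are abundant at almost every vertex and yet have a small vertex cover. We obtain it by attaching all ones to a sparse random set of *hubs*. Iterating produces layers of hubs with geometrically decreasing degrees, a familiar feature of hard examples for local matching algorithms [KMW16].

The proof follows Razborov's encoding method [Raz95, Bea94]. That method modifies a bad restriction by giving some free variables the values wanted by certain terms, and then recovers these variables by searching for the first term that is not falsified. The obstacle here is that an edge can be set to one only if it touches a hub. Creating a hub switches on many other edges, which can revive earlier terms and mislead the search.

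We overcome this by making *both* endpoints hubs. Any misleading term exposes a new hub, which the decoder can then remove. The edge being sought stays present until both of its endpoints have been exposed, and at that point it has been found.

### 3.3 New switching lemma

Let $\Gamma$ be a finite simple graph with one Boolean variable per edge. Fix an integer $w\ge1$ and numbers $\delta\in(0,1)$ and $q\in(0,1/4]$. Put $p=1/(4w)$.

A random *configuration* $\omega=(S,\lambda)$ is drawn by the following independent choices.

- Each vertex belongs to the hub set $S$ with probability $\delta$.
- Each edge $e$ receives a label $\lambda_e$, which is *free*, *latent* or *off* with probabilities $q$, $p$ and $1-p-q$.

The configuration induces the *hub restriction*

$$
\rho(e)=\begin{cases}
*&\text{if $e$ is labeled free},\\
1&\text{if $e$ is latent and has an endpoint in $S$},\\
0&\text{otherwise.}
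\end{cases}
$$

In particular, $S$ covers every edge set to one.

**Theorem 3.** *For every list $F$ of width $w$ and every integer $s\ge1$, a hub restriction $\rho$ satisfies*

$$\Pr[\mathrm{DT}(F|_\rho)\ge s]\le\Big(\frac{2^{10}s^2w^3q}{\delta^2}\Big)^s.$$

We begin by describing the encoding. The *canonical tree* of $F|_\rho$ works in stages. In each stage, it selects the first term not falsified by $\rho$ and the answers received so far. It stops if there is no such term or if that term is already satisfied. Otherwise, it queries all remaining free variables of the term, in a fixed order. This tree computes $F|_\rho$.

Call $\omega$ *bad* if the canonical tree has a path with at least $s$ queries. For a bad $\omega$, take the lexicographically first such path and truncate it after $s$ queries. We use the following notation.

- $T_1,\dots,T_m$ are the terms selected along the truncated path, so $m\le s$.
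- $B_i$ is the nonempty set of edges queried in stage $i$. Their disjoint union $B$ has $s$ elements.
- $\rho_i$ is $\rho$ extended by the answers on $B_1,\dots,B_{i-1}$. Thus $T_i$ is the first term not falsified by $\rho_i$.
- $X$ is the set of endpoints of edges of $B$, so $|X|\le2s$.

All of these depend on $\omega$ only through $\rho$. Every stage before the last queries all remaining free variables of its term. Hence

$$\text{no edge of $B_j$ occurs in $T_i$ when $j>i$.}\tag{2}$$

Call $e\in B_i$ *positive* if it occurs unnegated in $T_i$, and *negative* otherwise. Let $N$ be the set of endpoints of positive edges that lie outside $S$. Let $D$ be the set of latent edges that occur negated in at least one of $T_1,\dots,T_m$. None of these terms is falsified by $\rho$, so

$$\rho(e)=0\quad\text{for all }e\in D.\tag{3}$$

The encoded configuration $\omega'=(S',\lambda')$ has $S'=S\cup N$. Its labels agree with $\lambda$, except that positive edges become latent, while negative edges and edges of $D$ become off.

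The decoder will discover $X$ one vertex at a time. Suppose that it has found a proper subset $Y\subsetneq X$. Let $i$ be the first stage for which some edge of $B_i$ has an endpoint outside $Y$. Define a restriction $\tau_Y$ in two steps.

1. Take the restriction induced by the configuration $(S'\setminus(N\cap Y),\lambda')$.
2. Overwrite the edges of $B$ that have both endpoints in $Y$. Those in $B_1,\dots,B_{i-1}$ receive their answers from the path, and the others receive $*$.

**Lemma 1.** *Some term of $F$ is not falsified by $\tau_Y$. The first such term contains an edge with an endpoint in $X\setminus Y$.*

*Proof.* The hub set used in step 1 is $S\cup(N\setminus Y)$. We compare $\tau_Y$ with $\rho_i$ on three classes of edges.

(a) If $e\in B_1\cup\dots\cup B_{i-1}$, then both endpoints of $e$ lie in $Y$, and $\tau_Y(e)=\rho_i(e)$.

(b) If $e\in B_i\cup\dots\cup B_m$, then $\rho_i(e)=*$. When both endpoints lie in $Y$, also $\tau_Y(e)=*$. Suppose instead that $e$ has an endpoint $v\notin Y$. If $e$ is negative, it is off in $\lambda'$, so $\tau_Y(e)=0$. If $e$ is positive, it is latent in $\lambda'$ and $v\in S\cup(N\setminus Y)$, so $\tau_Y(e)=1$.

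(c) Let $e\notin B$. If $\lambda_e$ is free or off, the two restrictions agree on $e$. By (3), they also agree if $e\in D$. They can therefore differ only if $e$ is latent, lies outside $D$, and has an endpoint in $N\setminus Y$. In that case $\rho_i(e)=0$ and $\tau_Y(e)=1$.

We claim that $\tau_Y$ does not falsify $T_i$. Recall that $\rho_i$ does not, which takes care of class (a). By (2), an edge of class (b) occurring in $T_i$ belongs to $B_i$, so $\tau_Y$ either leaves it free or gives it the value that $T_i$ requires. An edge of class (c) could falsify $T_i$ only if it were latent, outside $D$, and negated in $T_i$. The definition of $D$ excludes this, and the claim follows.

The first term not falsified by $\tau_Y$ is thus either $T_i$ or an earlier term. The term $T_i$ contains an edge with an endpoint in $X\setminus Y$, by the choice of $i$. An earlier term is falsified by $\rho_i$, so it contains an edge that $\rho_i$ fixes and on which $\tau_Y$ differs. Such an edge is of class (c), and so it has an endpoint in $N\setminus Y\subseteq X\setminus Y$. ∎

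**Lemma 2.** *One can assign to each bad $\omega$ an advice string, drawn from a fixed set of at most $(128s^2w^2)^s$ strings, so that $\omega'$ and the advice determine $S$, $B$ and $\rho$.*

*Proof.* Order $X$ as $v_1,\dots,v_h$ by applying Lemma 1 repeatedly. Given $Y=\{v_1,\dots,v_{j-1}\}$, let $v_j$ be a vertex of $X\setminus Y$ touched by the first term not falsified by $\tau_Y$. The advice refers to vertices only through their indices in this order, and it records the following data.

| Data | Possibilities, at most |
|---|---|
| The edges of $B$ in query order, each as a pair of indices | $(2s^2)^s$ |
| The boundaries between stages | $2^s$ |
| The answers along the path | $2^s$ |
| The indices of the vertices in $N$ | $4^s$ |
| For each $j$, the position of $v_j$ among the at most $2w$ vertices of the term that exposes it | $(2w)^{2s}$ |

The first row determines $h$. The product of the five bounds is $(128s^2w^2)^s$.

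Suppose that the decoder knows $v_1,\dots,v_{j-1}$, and let $Y$ be this set. From the advice it obtains $N\cap Y$, the stage $i$, and the edges of $B$ inside $Y$ with their stages and answers. It can therefore construct $\tau_Y$ from $\omega'$, find the first term not falsified, and read off $v_j$. By induction it finds all of $X$, and hence $B$, $N$ and $S=S'\setminus N$.

Finally, take the configuration $(S,\lambda')$ and relabel the edges of $B$ as free. The result differs from $\omega$ only in that the edges of $D$ are off. By (3), it induces $\rho$. ∎

*Proof of Theorem 3.* It suffices to bound the probability that $\omega$ is bad. Passing from $\omega$ to $\omega'$ adds at most $2s$ hubs, turns $s$ free labels into latent or off labels, and turns $|D|$ latent labels off. Since $1-p-q\ge1/2\ge p$,

$$\Pr(\omega)\le\Pr(\omega')\,\delta^{-2s}\Big(\frac qp\Big)^s(2p)^{|D|}.\tag{4}$$

Fix $\omega'$ and an advice string. By Lemma 2, all bad configurations with this encoding share the same $S$, $B$ and $\rho$. They therefore share the terms $T_1,\dots,T_m$, and each of them is determined by its set $D$. This set is a subset of the at most $sw$ edges occurring in those terms. Consequently,

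$$\sum_D(2p)^{|D|}\le(1+2p)^{sw}\le e^{s/2}\le2^s.$$

Summing (4) over $D$, the advice and $\omega'$ gives

$$\Pr[\omega\text{ is bad}]\le(128s^2w^2)^s\,2^s\Big(\frac{4wq}{\delta^2}\Big)^s=\Big(\frac{2^{10}s^2w^3q}{\delta^2}\Big)^s.\qquad∎$$

### 3.4 Hiding a perfect matching

We now iterate Theorem 3. Given $n,M,k,K$, set

$$s=\lceil\log_2(200kM)\rceil,\qquad w=2s,\qquad\delta=\frac1{200kK},\qquad q=\frac{\delta^2}{2^{14}s^5}.$$

With these values, the bound in Theorem 3 equals $2^{-s}$. Construct a random pair of graphs as follows.

1. Let $\Gamma_0$ be the complete bipartite graph with $n$ vertices on each side.
2. For $t=1,\dots,k$, draw a fresh hub restriction on $\Gamma_{t-1}$. Let $S_t$ be its hub set and $\Gamma_t$ its graph of free edges, on the same vertex set.
3. Let $G_0$ consist of all edges set to one in these $k$ rounds.
4. Form $H$ by keeping each edge of $\Gamma_k$ independently with probability $1/(100s)$. Let $G_1=G_0\cup H$.

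**Lemma 3.** *Every deterministic circuit or machine of size $M$ and depth $k$ gives the same output on $G_0$ and $G_1$ with probability at least $0.98$.*

*Proof.* By a *quantity of level $t$* we mean a gate of depth $t$ in a circuit, or the state of a processor or the content of a cell after $t$ steps of a machine. We maintain the following property: after $t$ restrictions, every quantity of level at most $t$ has a decision tree of depth at most $s$ in the variables of $\Gamma_t$. It holds for $t=0$, since each input depends on at most one edge.

Assume that it holds for $t$. We check that each quantity of level $t+1$ is determined by the value of a list of width $2s$.

- For an OR gate, list the accepting paths of the trees of its inputs. For an AND gate, list the rejecting paths.
- For a processor, follow the tree of its state and then the tree of the cell that it reads, skipping repeated queries. The combined tree has depth at most $2s$ and determines the new state and the write request. List its paths.
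- For a cell, list the paths on which processor $1$ writes to it, then those on which processor $2$ writes to it, and so on. Append the paths of the tree for its previous content. The first satisfied term determines its new content.

These lists are fixed before restriction $t+1$ is drawn. By Theorem 3, each of them has decision tree depth less than $s$ afterwards, except with probability $2^{-s}$. There are at most $2kM$ quantities of positive level, so the property holds for $t=k$ with probability at least $0.99$.

On this event, the output is computed by a tree of depth at most $s$ on $\Gamma_k$. The input $G_0$ follows the path on which every answer is zero. The input $G_1$ follows the same path unless $H$ contains one of its edges, which has probability at most $0.01$. ∎

*Proof of Theorem 2.* By enlarging $\kappa$, we may assume that $n$ is large and that $k\le\log n$.

The set $S_1\cup\dots\cup S_k$ covers $G_0$, and its expected size is at most $2nk\delta=n/(100K)$. By Markov's inequality, $\nu(G_0)\le n/K$ with probability at least $0.99$.

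Each of the $n^2$ possible edges belongs to $H$ independently, with probability $\theta=q^k/(100s)$. Suppose that $\theta\ge2(\log n)/n$. A random bipartite graph of this density has a perfect matching with probability $1-o(1)$ [ER64], so $\nu(G_1)=n$ with probability at least $0.99$.

Draw one circuit or machine from the algorithm's distribution, independently of the graphs, and run it on both. Given that $\nu(G_0)\le n/K$ and $\nu(G_1)=n$, both answers are correct with probability at least $1/5$. The two outputs therefore differ with probability at least $0.98/5$, contradicting Lemma 3.

Hence $\theta<2(\log n)/n$, which reads

$$n<200\,s\log n\,\big(2^{14}s^5(200kK)^2\big)^k.$$

Each of $s$, $k$ and $\log n$ is $O(\log M)$. Since $k\ge1$, the right side is at most $(\kappa K^2\log^9M)^k$ for an absolute constant $\kappa$. ∎

## 4. Proof of Theorem 1

The upper bound needs two subroutines, whose proofs are in the Appendix. The first is approximate summation. Call a quantity *short* if it ranges over a fixed set of $(\log n)^{O(1)}$ values. Any function of a bounded number of short quantities has a circuit of depth two and size $(\log n)^{O(1)}$.

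**Lemma 4.** *Let $\gamma\in(0,1/2)$. A sum of nonnegative numbers can be estimated within a factor $1\pm\gamma$ in constant depth in each of the following settings.*

*(a) For at most $M$ real summands, a randomized machine of size $\exp(O(\gamma^{-2}\log M))$ suffices, with failure probability at most $M^{-5}$. Its depth does not depend on $\gamma$.*

*(b) For fixed $\gamma$ and $m\le n^{O(1)}$ short summands, each zero or between $n^{-O(1)}$ and $n^{O(1)}$, a randomized circuit of size $\tilde O(m)$ suffices, with failure probability at most $n^{-5}$. Its output is short.*

The second subroutine finds a fractional matching and a vertex cover of comparable weight. It is a version of the bidding procedure of Ben-Basat, Even, Kawarabayashi and Schwartzman [BEKS19], which builds on [BCS17], arranged to tolerate approximate sums. View the rows and columns as vertices, and write $d_v(P)$ for the sum of $P$ along the row or column $v$. The input is an edge set $E$ and vertex weights $b_v\in[n^{-2}/2,1]$.

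> **Algorithm 1.** $\mathrm{Bid}(E,b)$
>
> Set $\alpha=1+\lceil\sqrt{\log n}\,\rceil$, $Q=0$ and $S=\emptyset$. Make every edge of $E$ active, with bid $n^{-3}/2$. Repeat the following for $\lceil8\alpha+\log(2n^3)/\log\alpha\rceil$ rounds.
>
> 1. Add the bid of each active edge $e$ to $Q_e$. Let $\sigma_v$ be the amount just added at $v$.
> 2. Declare $v$ *full* if $d_v(Q)\ge2b_v$, and not full if $d_v(Q)<b_v$. Declare $v$ *busy* if $\sigma_v\ge b_v/\alpha$, and not busy if $\sigma_v<b_v/(2\alpha)$. Intermediate cases may be decided arbitrarily.
> 3. Add the full vertices to $S$ and deactivate their edges.
> 4. Multiply by $\alpha$ the bid of each active edge with no busy endpoint.
>
> Return $(Q,S)$.

**Lemma 5.** *Algorithm 1 uses $O(\log n/\log\log n)$ rounds. The matrix $Q$ is supported on $E$, the set $S$ covers $E$, and*

$$d_v(Q)\le3b_v\ \text{ for all }v,\qquad\sum_{v\in S}b_v\le2\|Q\|_1.$$

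We call this subroutine inside online gradient descent [Zin03], in the style of the primal-dual matching algorithms of [AG13]. The number of calls is independent of $n$ because, as in [AWR17], the marginals need only be controlled in $\ell_1$.

> **Algorithm 2.** $\mathrm{Estimate}(W,b,\xi)$
>
> Set $T=64\xi^{-4}$, $h=\xi^3/64$ and $u^1=0$. For $t=1,\dots,T$:
>
> 1. Let $E_t=\{ij:W_{ij}\ge u_i^t+u_j^t+\xi\}$.
> 2. Let $(Q_t,S_t)=\mathrm{Bid}(E_t,b)$ and $P_t=(2/\xi)Q_t$.
> 3. For each $v$, compute a multiple $\hat g_v^t$ of $\xi$ within $\xi$ of $g_v^t=1-d_v(P_t)/b_v$.
> 4. Let $u_v^{t+1}$ be the point of $[0,1]$ nearest to $u_v^t-h\hat g_v^t$.
>
> With $\bar P=\frac1T\sum_tP_t$, return an estimate within $2\xi$ of
> $$\langle W,\bar P\rangle-\sum_vb_v\Big(-\frac1T\sum_t\hat g_v^t\Big)_+.$$

*Proof of Theorem 1.*

**Lower bound.** Given a bipartite graph $G$, let $C_{ij}=0$ on its edges and $C_{ij}=1$ elsewhere. With uniform marginals, Birkhoff's theorem shows that (1) is minimized at a permutation matrix divided by $n$. Every matching extends to a permutation, so

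$$\mathrm{OT}(C,\mathbf 1/n,\mathbf 1/n)=1-\nu(G)/n.\tag{5}$$

Take $K=2/(1-2\varepsilon)$. The value (5) is zero when $\nu(G)=n$, and it is at least $1/2+\varepsilon>2\varepsilon$ when $\nu(G)\le n/K$. An estimate within $\varepsilon$ separates the two cases, so Theorem 2 gives (a).

**Error analysis.** For (b), let $\xi$ be the largest power of two not exceeding $\varepsilon/13$, and assume $n\ge2/\xi$. Put $W_{ij}=1-C_{ij}$ and $b=(r,c)$. Define

$$\mathrm{val}=\max\{\langle W,P\rangle:P\ge0,\ d_v(P)\le b_v\text{ for all }v\}.$$

Any feasible $P$ can be completed to a coupling by adding mass, and $W\ge0$. Hence $\mathrm{OT}=1-\mathrm{val}$. Also define

$$L(P,u)=\langle W,P\rangle+\sum_vu_v(b_v-d_v(P)),$$

$$\Psi(P)=\min_{0\le u\le1}L(P,u)=\langle W,P\rangle-\sum_v(d_v(P)-b_v)_+.$$

Scale down the overloaded rows of $P$ and then its overloaded columns, as in the rounding procedure of [AWR17]. The result is feasible, and the mass removed is at most $\sum_v(d_v(P)-b_v)_+$. Since $W\le1$,

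$$\Psi(P)\le\mathrm{val}\qquad\text{for all }P\ge0.\tag{6}$$

We first make the inputs short. Replace each $W_{ij}$ by a multiple of $\xi$ in $[0,1]$ within $\xi$ of it. Delete the vertices with $b_v<2^{-\lceil2\log_2n\rceil}$, and truncate the other weights to $1+\log_2(1/\xi)$ significant bits. The weights decrease by at most $2\xi+2/n\le3\xi$ in total. By (6), applied to the old optimizer and the new weights, the two modifications together change $\mathrm{val}$ by at most $4\xi$. From now on, $W$, $b$ and $\mathrm{val}$ refer to the modified instance, on which we run Algorithm 2. Each side has total weight at most one.

Fix an iteration $t$. Since $S_t$ covers $E_t$, every pair $ij$ satisfies

$$W_{ij}\le u_i^t+u_j^t+\xi+\mathbf 1_{S_t}(i)+\mathbf 1_{S_t}(j).$$

Summing against an optimal $P$ and using Lemma 5 gives

$$\mathrm{val}\le\langle b,u^t\rangle+\xi+2\|Q_t\|_1.$$

On the other hand, $P_t$ is supported on $E_t$, so

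$$L(P_t,u^t)=\langle b,u^t\rangle+\sum_{ij}(P_t)_{ij}(W_{ij}-u_i^t-u_j^t)\ge\langle b,u^t\rangle+2\|Q_t\|_1\ge\mathrm{val}-\xi.\tag{7}$$

Lemma 5 also gives $g_v^t\in[1-6/\xi,1]$, and hence $|\hat g_v^t|\le6/\xi$. For any $u_v\in[0,1]$,

$$(u_v^{t+1}-u_v)^2\le(u_v^t-u_v)^2-2h\hat g_v^t(u_v^t-u_v)+h^2(\hat g_v^t)^2.$$

Summing over $t$, and then replacing $\hat g$ by $g$, yields

$$\frac1T\sum_tg_v^t(u_v^t-u_v)\le\frac1{2hT}+\frac{18h}{\xi^2}+\xi\le2\xi.$$

Multiply by $b_v$ and sum over $v$. The result is $\frac1T\sum_tL(P_t,u^t)-L(\bar P,u)\le4\xi$. Combining this with (6) and (7),

$$\mathrm{val}-5\xi\le\Psi(\bar P)\le\mathrm{val}.$$

The expression in the last line of Algorithm 2 would equal $\Psi(\bar P)$ if $\hat g$ were replaced by $g$, so it is within $2\xi$ of $\Psi(\bar P)$. One minus the returned value is therefore within $(4+5+2+2)\xi\le\varepsilon$ of $\mathrm{OT}$.

**Size and depth.** The preprocessing reads $O(\log n)$ leading bits of each input and takes constant depth. Afterwards, all weights, bids, flags, dual variables and values $\hat g_v^t$ are short. We store each $Q_t$ as the list of bids added in its rounds, so its entries never have to be summed exactly.

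Apply Lemma 4(b) with $\gamma=\xi^2/12$. This accuracy suffices for the tests in Algorithm 1. It also suffices for $\hat g_v^t$, because $d_v(P_t)/b_v\le6/\xi$, and for the two nonnegative sums in the output, because each is at most $12/\xi$.

In total there are $O(n\log n)$ sums of $O(n\log n)$ terms, and one sum of $O(n^2\log n)$ terms. The size is thus $\tilde O(n^2)$, and for large $n$ all estimates are accurate with probability at least $1-1/n$. Each bidding round has constant depth, and $T$ depends only on $\varepsilon$. By Lemma 5, the total depth is $O(\log n/\log\log n)$. ∎

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 4

We use the exponential sampling estimator of Cohen [Coh97]. Let $a_j$ be the summands and $\Sigma$ their sum. Draw independent standard exponential variables $\zeta_j$, and put $Z=(\log2)\max_ja_j/\zeta_j$. Then

$$\Pr[Z\ge t]=1-2^{-\Sigma/t}\qquad(t>0).$$

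This probability is at least $1/2+\Omega(\gamma)$ if $\Sigma\ge(1+\gamma/4)t$, and at most $1/2-\Omega(\gamma)$ if $\Sigma\le t/(1+\gamma/4)$.

For (a), Hoeffding's inequality shows that the median of $R=O(\gamma^{-2}\log M)$ independent copies of $Z$ has the required accuracy and failure probability. A machine finds each maximum in constant time by comparing all pairs. It finds the median by comparing all pairs of copies and computing each rank from its $R$ comparison bits, using a disjunction over the $2^R$ possible patterns.

For (b), hard-wire the $\zeta_j$ into the circuit. Let $t$ range over $O(\log n)$ consecutive powers of $1+\gamma/4$ that extend beyond the range of possible positive sums on both sides. The event $Z\ge t$ is an OR of tests on single short summands.

For each fixed $\gamma'>0$, constant-depth circuits of size polynomial in $R$ distinguish $R$-bit strings with at least $(1/2+\gamma')R$ ones from those with at most $(1/2-\gamma')R$ ones [Ajt83, ABO84]. Apply such a circuit to $R=O(\log n)$ independent copies of each event. With probability at least $1-n^{-5}$, it accepts every $t\le\Sigma/(1+\gamma/4)$ and rejects every $t\ge(1+\gamma/4)\Sigma$. Output the largest accepted threshold, or zero if there is none. ∎

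### A.2 Proof of Lemma 5

The total active bid at $v$ never exceeds $b_v$. Initially it is at most $n^{-2}/2$. If $v$ is busy in a round, none of its bids increases. If it is not busy, its total is below $b_v/\alpha$ and grows by a factor of at most $\alpha$.

A vertex that receives mass in a round had $d_v(Q)<2b_v$ before that round. Hence $d_v(Q)\le3b_v$ throughout. Every $v\in S$ has $d_v(Q)\ge b_v$, so $\sum_{v\in S}b_v\le\sum_vd_v(Q)=2\|Q\|_1$.

Suppose that an edge is still active after $R$ rounds. Each of its endpoints $v$ has $d_v(Q)<2b_v$ and received at least $b_v/(2\alpha)$ in every round in which it was busy. Each endpoint was therefore busy fewer than $4\alpha$ times. In every round in which neither endpoint was busy, the bid of the edge was multiplied by $\alpha$. The bid started at $n^{-3}/2$ and is at most one, so

$$R<8\alpha+\frac{\log(2n^3)}{\log\alpha}.$$

Thus no edge is active at the end, and $S$ covers $E$. The choice of $\alpha$ gives the stated number of rounds. ∎

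### A.3 Proof of Proposition 1

Put $\alpha=n^{1/k}$. In round $t=1,\dots,k$, use Lemma 4(b) to delete every vertex of current degree at least $n\alpha^{-t}$, and no vertex of current degree below half that value. No edge survives round $k$, so the deleted vertices form a cover.

Suppose that $m_t$ vertices are deleted in round $t$. At the start of that round, the graph has at least $m_tn\alpha^{-t}/4$ edges and maximum degree at most $n\alpha^{1-t}$. König's edge-coloring theorem then gives a matching of size at least $m_t/(4\alpha)$. Hence

$$\nu(G)\le\sum_tm_t\le4k\alpha\,\nu(G).$$

One more application of Lemma 4(b) estimates $\sum_tm_t$. ∎

### A.4 Proof of Corollary 1

We reduce each task to Theorem 2. Unless stated otherwise, $C$ and the marginals are as in (5). The failures introduced by Lemma 4(a) have total probability at most $M^{-3}$, so the success probability stays above $3/5$. For fixed $\gamma$, that lemma increases the size only polynomially.

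*Item 1.* Choose a constant $K\ge2$ with $1-1/K>\varepsilon$. The output plan costs at most $\varepsilon$ when $\nu(G)=n$, and at least $1-1/K$ when $\nu(G)\le n/K$. Its cost is a nonnegative sum, so Lemma 4(a) with a small constant $\gamma$ separates the two cases.

*Item 2.* Put distance $2/3$ between distinct vertices on the same side. Between opposite sides, put distance $1/3$ on edges of $G$ and distance $1$ on non-edges. This is a metric, and the transport cost is $1-2\nu(G)/(3n)$. It equals $1/3$ in the first case and is at least $(3-2/K)/3$ in the second. Choose $K\ge2$ so that $3-2/K>\beta$.

*Item 3.* We use the following statement from [AWR17, Lemma 7 and the proof of Theorem 1]. If $\tilde P$ is a positive diagonal scaling of $A$ with total mass one and marginal error at most $\varepsilon'$, then some $\hat P\in\mathcal U_{r,c}$ satisfies

$$\|\hat P-\tilde P\|_1\le2\varepsilon',\qquad\langle\hat P,C\rangle\le\mathrm{OT}+\frac{2\log n}\eta+4\varepsilon'.$$

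With our parameters, $\langle\tilde P,C\rangle$ is within $5/32$ of $\mathrm{OT}$. Estimate it by Lemma 4(a) with $\gamma=1/32$, and take $K=4$.

*Item 4.* Let $m=\min(n,\lfloor e^{\eta/4}\rfloor)$. We may assume $m\ge3$, since otherwise the claimed bound is $O(1)$. Partition the rows, and likewise the columns, into $m$ nonempty blocks, and spread mass $1/m$ evenly over each block. Given a graph $G$ with $m$ vertices on each side, let $C$ be zero on pairs of blocks that form edges, and one elsewhere. Then $\mathrm{OT}=1-\nu(G)/m$.

Couple the blocks by an optimal permutation, independently within each matched pair. This plan is optimal, and its Kullback–Leibler divergence from $rc^\top$ is $\log m$. On $\mathcal U_{r,c}$, that divergence is nonnegative and differs from $\sum P_{ij}\log P_{ij}$ by a constant. Therefore

$$\mathrm{OT}\le\langle P^\eta,C\rangle\le\mathrm{OT}+\frac{\log m}\eta\le\mathrm{OT}+\frac14.$$

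With $K=8$, the Sinkhorn distance is at most $1/4$ in one case and at least $7/8$ in the other. Apply Theorem 2 with $m$ in place of $n$.

*Item 5.* We may assume that the depth is at most $M$, so the machine requests at most $M^2$ sums. Simulate each request by Lemma 4(a), with fresh randomness and a separate group of processors. The depth grows by a constant factor, and the size becomes $M'=\exp(O(\gamma^{-2}\log M))$. Since $\log\log M'=O(\log(\gamma^{-1}\log M))$, Theorem 2 with $K=2/(1-2\varepsilon)$ gives the claim. ∎
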